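# Equivalence of Gaussian and Gaussian type excursion sets for Matérn-like covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A field of Gaussian type is a smooth function of finitely many independent copies of a stationary Gaussian field $G$ on $\mathbb R^d$. We assume that $G$ has a Matérn covariance of smoothness $\nu$, or a spectral density obeying the same bounds. We prove that, if $d<5\min(\nu,1)$, the excursion sets of such a field in a bounded window, at finitely many regular levels, have a law that is absolutely continuous with respect to that of the excursion sets of $G$. The laws are equivalent under a crossing condition, which chi-square and Student fields satisfy. In a fixed window, no test of Gaussianity based on these sets is then consistent, whatever the resolution. In the plane the condition reads $\nu>2/5$, and we show that the conclusion fails for Matérn chi-square fields when $\nu<2/5$. For $d<4\min(\nu,1)$, we characterize the fields of Gaussian type whose whole law is absolutely continuous with respect to that of $G$. In the same range, detecting a Student field with $k$ degrees of freedom from finitely many generic levels takes a window of volume $k^{2+o(1)}$.

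**Keywords:** Test of Gaussianity, Excursion sets, Equivalence of measures, Fixed-domain asymptotics, Chi-square and Student fields.

## 1 Introduction

Several tests of Gaussianity use only the geometry of a thresholded image. Di Bernardino, Estrade and León [7] work with its Euler characteristic. Biermé, Di Bernardino, Duval and Estrade [6] estimate the three Lipschitz-Killing densities of planar excursion sets, infer the degrees of freedom of chi-square and Student fields, and test a Gaussian field against a Student field from two levels. Their guarantees concern a window that grows to the whole plane, as do the limit theorems of [10]. In an application such as the mammograms of [6], however, the object has a fixed size and only the resolution can improve. Can an exact image of a bounded region reveal that the field is not Gaussian? If not, how large must the region be?

Between Gaussian fields, such questions are answered by the theory of equivalent measures. Zhang [14] treated Matérn fields for $d\le3$, Anderes [2] for $d\ge5$ and Pillai [11] for $d=4$. Much less is known for non-Gaussian fields. Korte-Stapff, Karvonen and Moulines [9] obtain equivalence for expansions with independent non-Gaussian coefficients. Closest to our setting, Bevilacqua and Araya [4] prove fixed-domain optimality of kriging for functions of independent Gaussian fields, a statement about prediction errors. We know of no earlier comparison between the laws of their excursion sets and Gaussian ones.

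We obtain three results for covariances of Matérn type with smoothness $\nu$. Put $H=\min(\nu,1)$.

First, if $d<5H$, the excursion sets of a field of Gaussian type at finitely many regular levels have every almost sure property of Gaussian excursion sets in a bounded window. The converse holds under a crossing condition (Theorem 2.1). This covers all differentiable Matérn fields in dimension at most four. Thresholding is essential here: a Student field observed in full is singular with respect to the Gaussian field (Theorem 2.8).

Second, the exponent is sharp in the plane. For $\nu<2/5$, one bounded excursion set of a Matérn chi-square field certifies, with positive probability, that it does not come from the Gaussian field (Theorem 3.1).

Third, for $d<4H$ we find the size of window needed for the testing problem of [6]. For a Student alternative with $k$ degrees of freedom and generic levels, the critical volume is $k^2$ for one level and $k^{2+o(1)}$ for finitely many (Theorem 3.2).

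The guiding example is the Bessel process, which is locally equivalent to Brownian motion because the Euclidean norm has a gradient of length one. An excursion set does not change when its defining function is replaced by a signed distance, which has the same property. A field has no time variable, so we use the scale instead, as in constructive field theory [3]. The idea of comparing a martingale with a Gaussian vector through the Hilbert-Schmidt defect of its bracket comes from Eldan, Mikulincer and Zhai [8]. The specific points here are that this defect is of second order, and that it matters only near the boundary of the excursion set.

**Outline of the paper.** The model is defined below. Section 2 contains the equivalence theorem and its analogue for the whole field. Section 3 treats two situations where testing becomes possible. Section 4 discusses the limits of the results, and the longer computations are in the Appendix.

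### 1.1 Fields of Gaussian type and their excursion sets

Let $T\subset\mathbb R^d$ be a compact rectangle with non-empty interior. Let $G$ be a continuous, centered, stationary Gaussian field with unit variance and covariance $r(t)=\int e^{it\cdot\xi}S(\xi)\,d\xi$. We fix $\nu>0$, put $s=\nu+d/2$ and $H=\min(\nu,1)$, and assume the following throughout.

**(A)** The density $S$ is $C^\infty$ and, for every multi-index $\beta$,
$$S(\xi)\ge c(1+|\xi|)^{-2s},\qquad |\partial^\beta S(\xi)|\le C_\beta(1+|\xi|)^{-2s-|\beta|}.$$

The Matérn density $c(\kappa^2+|\xi|^2)^{-s}$ satisfies (A). Isotropy is not required. The next definition adapts that of [1, 6].

**Definition 1.1** (Fields of Gaussian type). *Let $\mathbf G$ consist of $k$ independent copies of $G$. A field of Gaussian type is $X=F(\mathbf G)$, where $F$ is a real $C^\infty$ function on an open set $U\subset\mathbb R^k$ such that $\mathbf G(T)\subset U$ a.s.*

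Examples are the chi-square field $|\mathbf G|^2$ and, with one more copy $G_0$, the unit variance Student field $X_k=\sqrt{k-2}\,G_0/|\mathbf G|$. For the latter we take $k\ge3$ and $kH>d$, so that $\mathbf G$ a.s. does not vanish, by the usual covering argument.

**Definition 1.2** (Regular and crossable levels). *Levels $u_1<\dots<u_m$ are regular if $\nabla F\ne0$ on each $F^{-1}(u_i)$. They are crossable if, in addition, there is a smooth curve $\gamma:\mathbb R\to U$, constant near $-\infty$ and near $+\infty$, such that for each $i$ the number $F(\gamma(y))-u_i$ has the sign of $y-u_i$, and $(F\circ\gamma)'(u_i)>0$.*

One regular level attained by $F$ is always crossable. So are any positive levels of a chi-square field, and any levels of a Student field.

The observation is the family of random closed sets
$$\mathcal E(X)=\big(\{t\in T:X(t)\ge u_i\}\big)_{i\le m}.$$
Fix a countable dense set $T_0\subset T$ and write $\ell(y)=(\mathbf 1_{\{y(t)\ge u_i\}})_{t\in T_0,\,i\le m}$ for the labels of a function $y$. The symbols $\ll$, $\sim$ and $d_{TV}$ denote absolute continuity, equivalence and total variation distance of laws, fields being restricted to $T$.

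**Lemma 1.3.** *For regular levels, each set of $\mathcal E(X)$ is a.s. the closure of its intersection with $T_0$.*

The proof is in Section A.1. The lemma applies to $G$ too, so comparing $\mathcal E(X)$ with $\mathcal E(G)$ amounts to comparing $\ell(X)$ with $\ell(G)$.

## 2 Equivalence in a bounded window

### 2.1 Main result

**Theorem 2.1** (Equivalence of excursion sets). *Assume (A) and $d<5H$. Let $X$ be a field of Gaussian type. If the levels are regular, then $\mathcal E(X)\ll\mathcal E(G)$. If they are crossable, then $\mathcal E(X)\sim\mathcal E(G)$.*

Consider any sequence of tests based on $\mathcal E$, for instance on finer and finer digitizations. If their probability of rejection tends to $0$ under $G$, it also tends to $0$ under $X$.

**Corollary 2.2** (Matérn fields). *Fix $d\le3$, $\nu>d/5$ and $m$. Consider all fields of Gaussian type built on a Matérn field of smoothness $\nu$ and observed in $T$ at $m$ crossable levels. The laws of their excursion sets are mutually equivalent, whatever the range parameter, the number $k$, the function $F$ and the levels. None of these can therefore be estimated consistently in $T$.*

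*Proof.* By Theorem 2.1 it suffices to compare two Matérn fields $G,G'$ at levels $(u_i)$, $(u_i')$. By [14], $G'\sim aG$ for some $a>0$. Choose an increasing diffeomorphism $F$ of $\mathbb R$ with $F(u_i'/a)=u_i$, and apply Theorem 2.1 to $F(G)$. $\square$

### 2.2 Comparison scale by scale

Below, $\alpha$ denotes a number in $(0,H)$ and $\|\cdot\|_q$ the $L^q(\mathbb P)$ norm. We write $B^{+\varepsilon}$ for the open $\varepsilon$-neighbourhood of $B$, and $T^+=T^{+1}$. Constants in this subsection do not depend on $T$ or $k$.

**Decomposition of the field.** Let $a=\sup S$. Choose $\mu$ smooth, concave and non-decreasing, with $\mu(x)=x$ on $[0,1]$ and $\mu$ constant on $[2,\infty)$. For $0<\varepsilon\le1$ put
$$S_\varepsilon=a\varepsilon^{2s}\mu\big(S/(a\varepsilon^{2s})\big)\asymp\varepsilon^{2s}(1+\varepsilon|\xi|)^{-2s}.\tag{1}$$
Then $S_1=S$, and $\partial_\varepsilon S_\varepsilon=2sa\varepsilon^{2s-1}\lambda(S/(a\varepsilon^{2s}))$ with $\lambda(x)=\mu(x)-x\mu'(x)\ge0$. The function $\lambda$ vanishes on $[0,1]$ and is constant on $[2,\infty)$. By (A), the functions $\zeta\mapsto\lambda(S(\zeta/\varepsilon)/(a\varepsilon^{2s}))$ are thus supported in a fixed ball, with derivatives bounded uniformly in $\varepsilon$. If $r_\varepsilon$ is the covariance associated with $S_\varepsilon$ and $\dot r_\varepsilon=\partial_\varepsilon r_\varepsilon$, we get for all $\beta$ and $N$
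$$|(\varepsilon\partial)^\beta\dot r_\varepsilon(t)|\le C\varepsilon^{2\nu-1}(1+|t|/\varepsilon)^{-N}.\tag{2}$$

Let $Z_\varepsilon(t)$ be centered Gaussian with $\mathbb E Z_\varepsilon(t)Z_{\varepsilon'}(t')=r_{\varepsilon\wedge\varepsilon'}(t-t')$, $Z_0=0$ and $Z_1=G$. It has independent increments in $\varepsilon$. The coarse field $G^\varepsilon=G-Z_\varepsilon$ has compact spectrum, hence is smooth. Bold letters denote $k$ independent copies, and $Z'$ is a further independent scalar copy.

For $\varepsilon\le\delta\le1$, $|\beta|\ge1$ and $q<\infty$,
$$\|(\varepsilon\partial)^\beta(Z_\delta-Z_\varepsilon)(t)\|_q\le C\varepsilon^\alpha,\qquad\Big\|\sup_{|t'-t|\le\varepsilon}|Z_\varepsilon(t')|\Big\|_q\le C\varepsilon^\nu.\tag{3}$$
Indeed, by (2) the first variance is at most $C\int_\varepsilon^1(\varepsilon/\rho)^2\rho^{2\nu-1}d\rho$. The second bound follows from Kolmogorov's criterion, since $\varepsilon^{-\nu}Z_\varepsilon(\varepsilon\,\cdot)$ has spectral density at most $C(1+|\zeta|)^{-2s}$. Now use (3) with a larger $\alpha$, the Sobolev embedding on balls of radius $\varepsilon$, and a union bound. For every $N$,
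$$\mathbb P\Big(\sup_{T^+}\big(|Z_\varepsilon|+\varepsilon|\nabla(Z_\delta-Z_\varepsilon)|\big)>\varepsilon^\alpha\Big)\le C|T^+|\varepsilon^N.\tag{4}$$

**Local norms.** Let $p=\lceil s\rceil$. For a smooth function $h$, a smooth kernel $Q$ and $B\subset T$, define
$$[h]_{\varepsilon,B}^2=\varepsilon^{-2s}\sum_{|\beta|\le p}\int_{B^{+\varepsilon}}|(\varepsilon\partial)^\beta h|^2,$$
$$[Q]_{\varepsilon,B}^2=\varepsilon^{-4s}\sum_{|\beta|,|\beta'|\le p}\iint_{(B^{+\varepsilon})^2}|(\varepsilon\partial_t)^\beta(\varepsilon\partial_{t'})^{\beta'}Q|^2 .$$

**Lemma 2.3.** *Let $A\subset B$ be finite and $\Gamma=(r_\varepsilon(t-t'))_{t,t'\in A}$. The restrictions of $h$ and $Q$ to $A$ satisfy*
$$|\Gamma^{-1/2}h|\le C[h]_{\varepsilon,B},\qquad\|\Gamma^{-1/2}Q\Gamma^{-1/2}\|_{HS}\le C[Q]_{\varepsilon,B}.$$
*Moreover $d_{TV}(h+Z_\varepsilon,Z_\varepsilon)\le C[h]_{\varepsilon,T}$. If $f$ is a smooth random field independent of $Z_\varepsilon$, then $f+Z_\varepsilon\sim G$, and likewise for vector fields.*

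*Proof.* The reproducing kernel space $\mathcal H_\varepsilon$ of $r_\varepsilon$ has squared norm $c\int|\hat h|^2/S_\varepsilon$. By (1), this is at most $C\varepsilon^{-2s}\sum_{|\beta|\le p}\int|(\varepsilon\partial)^\beta h|^2$. The map $h\mapsto\Gamma^{-1/2}h|_A$ is a contraction on $\mathcal H_\varepsilon$, and so is its tensor square. Apply these maps to $\chi h$ and $(\chi\otimes\chi)Q$, where $\chi=1$ on $B$, $\chi=0$ outside $B^{+\varepsilon}$ and $|(\varepsilon\partial)^\beta\chi|\le C$. This gives the two inequalities.

In particular, smooth functions are Cameron-Martin shifts of $Z_\varepsilon$ on $T$, of norm at most $C[h]_{\varepsilon,T}$. This gives the bound on $d_{TV}$, and $f+Z_\varepsilon\sim Z_\varepsilon$. The choice $f=G^\varepsilon$ gives $G\sim Z_\varepsilon$. $\square$

**The martingale.** Fix $\delta\le1$ and a smooth random field $\mathbf f$ with values in $\mathbb R^k$, independent of $(\mathbf Z_\varepsilon)_{\varepsilon\le\delta}$ and $Z'_\delta$. Let $\Phi:\mathbb R^k\to\mathbb R$ be continuous with polynomial growth. For $0\le\varepsilon\le\delta$ put
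$$\mathbf W_\varepsilon=\mathbf f+\mathbf Z_\delta-\mathbf Z_\varepsilon,\qquad\Phi_\varepsilon(x)=\mathbb E\,\Phi(x+\mathbf Z_\varepsilon(0)),\qquad M_\varepsilon=\Phi_\varepsilon(\mathbf W_\varepsilon).$$
For $\varepsilon>0$ put $n_\varepsilon=\nabla\Phi_\varepsilon(\mathbf W_\varepsilon)$, $\tau_\varepsilon=\mathbb P(\sup_T|Z_\varepsilon|>\varepsilon^\alpha)$, and
$$Q_\varepsilon(t,t')=\dot r_\varepsilon(t-t')\big(n_\varepsilon(t)\cdot n_\varepsilon(t')-1\big),\qquad B_\varepsilon=\{t\in T:\min_i|M_\varepsilon(t)-u_i|\le\varepsilon^\alpha\}.$$

**Proposition 2.4** (Comparison inequalities). *With $C$ depending only on $S$ and $\mu$,*
$$d_{TV}(M_0,M_\delta+Z'_\delta)\le C\,\mathbb E\Big[1\wedge\int_0^\delta[Q_\varepsilon]_{\varepsilon,T}\,d\varepsilon\Big].\tag{5}$$
*If $\mathbb P(M_0(t)=u_i)=0$ for all $t$ and $i$, then also*
$$d_{TV}\big(\ell(M_0),\ell(M_\delta+Z'_\delta)\big)\le C\,\mathbb E\Big[1\wedge\int_0^\delta\big([Q_\varepsilon]_{\varepsilon,B_\varepsilon}+\tau_\varepsilon^{1/2}[Q_\varepsilon]_{\varepsilon,T}\big)d\varepsilon\Big].\tag{6}$$

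*Proof.* It suffices to test against $\varphi:\mathbb R^A\to[0,1]$, with $A\subset T_0$ finite. We take $\varphi$ continuous for (5), and a function of the labels for (6). The function $V_\varepsilon(y)=\mathbb E\varphi(y+Z_\varepsilon|_A)$ is smooth for $\varepsilon>0$, and $\partial_\varepsilon V_\varepsilon=\frac12\sum_{t,t'}\dot r_\varepsilon(t-t')\,\partial_{y_t}\partial_{y_{t'}}V_\varepsilon$.

As $\varepsilon$ decreases, $M_\varepsilon|_A$ is a continuous local martingale whose bracket grows at rate $\dot r_\varepsilon(t-t')\,n_\varepsilon(t)\cdot n_\varepsilon(t')$. By Itô's formula, $V_\varepsilon(M_\varepsilon)$ has drift
$$\Xi_\varepsilon=\tfrac12\sum_{t,t'\in A}Q_\varepsilon(t,t')\,\partial_{y_t}\partial_{y_{t'}}V_\varepsilon(M_\varepsilon).$$
Stop when the integral of $|\Xi|$ reaches $1$. Since $0\le V_\varepsilon\le1$, the stopped local martingale is bounded, and
$$|\mathbb EV_\varepsilon(M_\varepsilon)-\mathbb EV_\delta(M_\delta)|\le2\,\mathbb E\Big[1\wedge\int_0^\delta|\Xi_\rho|\,d\rho\Big].$$
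As $\varepsilon\to0$, the first expectation tends to $\mathbb E\varphi(M_0)$, because $\varphi$ is a.s. continuous at $M_0|_A$.

It remains to bound $\Xi_\varepsilon$. Freeze $y=M_\varepsilon|_A$ and $Q=Q_\varepsilon|_{A\times A}$, and let $z$ have law $\mathcal N(0,\Gamma)$. Differentiating the Gaussian density gives
$$2\Xi_\varepsilon=\mathbb E_z[\varphi(y+z)J],\qquad J=z^\top\Gamma^{-1}Q\Gamma^{-1}z-\operatorname{tr}(\Gamma^{-1}Q).$$
Here $\|J\|_2=\sqrt2\,\|\Gamma^{-1/2}Q\Gamma^{-1/2}\|_{HS}\le C[Q_\varepsilon]_{\varepsilon,T}$, which proves (5).

For (6), let $\tilde\varphi$ be obtained from $\varphi$ by fixing the labels on $A\setminus B_\varepsilon$ at those of $y$. Then $\tilde\varphi(y+z)=\varphi(y+z)$ outside an event of probability at most $\tau_\varepsilon$. So replacing $\varphi$ by $\tilde\varphi$ costs at most $\tau_\varepsilon^{1/2}\|J\|_2$. The function $\tilde\varphi$ and its Gaussian average depend only on the coordinates in $A\cap B_\varepsilon$. The same formula, applied on this smaller set, gives $|\mathbb E_z[\tilde\varphi(y+z)J]|\le C[Q_\varepsilon]_{\varepsilon,B_\varepsilon}$. $\square$

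The defect $Q_\varepsilon$ is of second order when $|n_\varepsilon|$ is close to $1$. Indeed, with $n=n_\varepsilon$ and $b=|n|^2-1$, it equals
$$\tfrac12\dot r_\varepsilon(t-t')\big(b(t)+b(t')-|n(t)-n(t')|^2\big).\tag{7}$$

**Lemma 2.5.** *Let $q\ge2$, and let $n$ and $b$ be any smooth random fields such that, for all $t$,*
$$\|(\varepsilon\partial)^\beta n(t)\|_{2q}^2\le\theta\quad(1\le|\beta|\le p),\qquad\|(\varepsilon\partial)^\beta b(t)\|_q\le\theta\quad(|\beta|\le p).$$
*Let $B\subset T$ be a random closed set with $\sup_t\mathbb P(t\in B^{+\varepsilon})\le\varpi$. Then the kernel $Q$ given by (7) satisfies*
$$\big\|[Q]_{\varepsilon,B}\big\|_2\le C\,\theta\,\varepsilon^{-1-d/2}\,|T^+|^{1/2}\,\varpi^{1/2-1/q}.$$

*Proof.* We have $\|n(t)-n(t')\|_{2q}\le C\theta^{1/2}|t-t'|/\varepsilon$. By (2) and Leibniz's rule, each derivative appearing in $[Q]_{\varepsilon,B}$ has $L^q$ norm at most $C\theta\varepsilon^{2\nu-1}(1+|t-t'|/\varepsilon)^{-d}$. Hölder's inequality gives
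$$\mathbb E[Q]_{\varepsilon,B}^2\le C\varepsilon^{-4s}\,\theta^2\varepsilon^{4\nu-2}\,\varepsilon^d\,|T^+|\,\varpi^{1-2/q},$$
and $4s=4\nu+2d$. $\square$

### 2.3 Proof of Theorem 2.1

We first replace $F$ by a signed distance near each level.

**Lemma 2.6.** *Let the levels be regular and $K\subset U$ compact. There is $\Phi\in C^\infty(\mathbb R^k)$, constant outside a compact set, with the following properties for each $i$:*

- *$\Phi-u_i$ and $F-u_i$ have the same sign on $K$;*
- *for small $\eta$, the set $\{|\Phi-u_i|\le\eta\}$ has volume at most $C\eta$, and $|\nabla\Phi|=1$ on it.*

*Proof.* Take $\chi_0,\chi\in C_c^\infty(U;[0,1])$ with $\chi_0=1$ near $K$ and $\chi=1$ near the support of $\chi_0$. By Sard's theorem, choose $a\notin\{u_1,\dots,u_m\}$ that is a regular value of every function $(u_i-\chi F)/(1-\chi_0)$ on $\{\chi_0<1\}$. Put $\tilde F=\chi F+a(1-\chi_0)$. Where $\chi_0=1$, the functions $\tilde F$ and $F$ have the same value and gradient. Hence the $u_i$ are regular values of $\tilde F$, and its level sets are compact hypersurfaces.

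Let $d_i$ be the signed distance to $\tilde F^{-1}(u_i)$, positive where $\tilde F>u_i$. In a thin tubular neighbourhood, $\tilde F$ and $u_i+d_i$ lie on the same side of every level. Glue them by a partition of unity, keeping $u_i+d_i$ near the hypersurface. $\square$

**Lemma 2.7.** *Let $d<5H$ and let $\Phi$ be as in Lemma 2.6. Suppose that $\mathbf f=\mathbf f_\delta$ satisfies, uniformly in $t$ and in small $\delta$,*
$$\|(\delta\partial)^\beta\mathbf f_\delta(t)\|_q\le C_{\alpha,\beta,q}\,\delta^\alpha,\qquad\mathbb P(|M_0(t)-u_i|\le\eta)\le C\eta,\tag{8}$$
*for all $\alpha<H$, $|\beta|\ge1$, $q<\infty$, $i$ and $\eta>0$. Then $d_{TV}(\ell(M_0),\ell(M_\delta+Z'_\delta))\to0$ as $\delta\to0$.*

*Proof.* Choose $\alpha<H$ and $q$ with $5\alpha-2\alpha/q>d$. By (3) and (8), $\mathbf W_\varepsilon$ obeys the first bound of (3). As in (4), the event
$$\Omega_\varepsilon=\Big\{\sup_{T^+}\big(|\mathbf Z_\varepsilon|+\varepsilon|\nabla\mathbf W_\varepsilon|\big)\le\varepsilon^\alpha\Big\}$$
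has probability $1-O(\varepsilon^N)$ for every $N$. The chain rule gives $\|(\varepsilon\partial)^\beta n_\varepsilon\|_{2q}\le C\varepsilon^\alpha$ for $|\beta|\ge1$. Lemma 2.5 with $\theta=C$ gives the crude bound $\|[Q_\varepsilon]_{\varepsilon,T}\|_2\le C\varepsilon^{-1-d/2}$. Thus the term with $\tau_\varepsilon$ in (6), and the contribution of $\Omega_\varepsilon^c$, have expectation $O(\varepsilon^N)$.

On $\Omega_\varepsilon$, for $t\in B_\varepsilon^{+\varepsilon}$, both $\Phi(\mathbf W_\varepsilon(t))$ and $M_0(t)$ are within $C\varepsilon^\alpha$ of a level. By (8), $\mathbb P(\Omega_\varepsilon,\ t\in B_\varepsilon^{+\varepsilon})\le C\varepsilon^\alpha$. Moreover, for small $\varepsilon$, the field $|n_\varepsilon|^2-1$ coincides on $B_\varepsilon^{+\varepsilon}$ with
$$\tilde b=\big(|\nabla\Phi_\varepsilon|^2-|\nabla\Phi|^2\big)(\mathbf W_\varepsilon).\tag{9}$$
Since $\Phi_\varepsilon-\Phi$ and all its derivatives are $O(r_\varepsilon(0))=O(\varepsilon^{2\nu})$, the pair $(n_\varepsilon,\tilde b)$ satisfies the assumptions of Lemma 2.5 with $\theta=C\varepsilon^{2\alpha}$. Taking $B=B_\varepsilon$ on $\Omega_\varepsilon$ and $B=\emptyset$ otherwise, we find
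$$\mathbb E\big(\mathbf 1_{\Omega_\varepsilon}[Q_\varepsilon]_{\varepsilon,B_\varepsilon}\big)\le C\varepsilon^{-1+(5\alpha-2\alpha/q-d)/2}.$$
This is integrable at $0$ and uniform in $\delta$, so (6) concludes. $\square$

**Absolute continuity.** Fix $K$ and $\Phi$ as in Lemma 2.6 and take $\mathbf f_\delta=\mathbf G^\delta$. Then $M_0=\Phi(\mathbf G)$, and (8) follows from (3) and the volume bound. Let $\mathcal N$ be a null set for $\ell(G)$. By Lemma 2.3, $M_\delta+Z'_\delta\sim G$, so $\mathcal N$ is null for $\ell(M_\delta+Z'_\delta)$. By Lemma 2.7 it is null for $\ell(\Phi(\mathbf G))$. Hence $\mathbb P(\ell(X)\in\mathcal N,\ \mathbf G(T)\subset K)=0$. Letting $K$ exhaust $U$ gives $\ell(X)\ll\ell(G)$.

**The reverse direction.** We now place the coarse field on the curve $\gamma$. Let $K\subset U$ be a compact neighbourhood of $\gamma(\mathbb R)$, and take $\Phi$ from Lemma 2.6. At $\gamma(u_i)$, $\nabla\Phi$ is a positive multiple of $\nabla F$. After reparametrizing $\gamma$, we may therefore assume that $\Phi(\gamma(y))=y$ on disjoint intervals $|y-u_i|\le3c$.

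The functions $\Phi_\delta\circ\gamma$ tend to $\Phi\circ\gamma$ uniformly, with all derivatives. For small $\delta$, let $\psi_\delta$ be their local inverse on the intervals $|y-u_i|\le2c$. Take a cutoff $\chi$ supported in these intervals and equal to $1$ for $|y-u_i|\le c$. Put
$$\gamma_\delta(y)=\gamma\big(y+\chi(y)(\psi_\delta(y)-y)\big).$$
Then $\gamma_\delta\to\gamma$ uniformly with all derivatives, and $\Phi_\delta(\gamma_\delta(y))=y$ for $|y-u_i|\le c$. For all other $y$, the numbers $y$ and $\Phi_\delta(\gamma_\delta(y))$ are on the same side of every level, at a distance bounded below.

Let $G'=Z_1'$ and $\mathbf f_\delta=\gamma_\delta(G'-Z'_\delta)$. By the preceding properties and (4),
$$\mathbb P\big(\ell(M_\delta+Z'_\delta)=\ell(G')\big)\to1,\qquad\mathbb P(\mathbf W_0(T)\subset K)\to1.\tag{10}$$

The first part of (8) follows from (3). For the second, write $M_0(t)=\Phi(\gamma_\delta(Y)+z)$, where $z=\mathbf Z_\delta(t)$ and $Y$ is an independent Gaussian variable with variance close to $1$. Fix a small $c'>0$.

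- If $|z|\le c'$, the map $y\mapsto\Phi(\gamma_\delta(y)+z)$ has derivative at least $1/2$ for $|y-u_i|\le c$, and stays away from $u_i$ elsewhere. We integrate in $Y$.
- On $\{|z|>c'\}$, the density of $z$ is bounded uniformly in $\delta$. We integrate in $z$ and use the volume bound.

So (8) holds. Let $\mathcal N$ be a null set for $\ell(X)$. By Lemma 2.3, $\mathbf W_0=\mathbf f_\delta+\mathbf Z_\delta\sim\mathbf G$. Therefore $\mathbb P(\ell(M_0)\in\mathcal N)\le\mathbb P(\mathbf W_0(T)\not\subset K)\to0$. Lemma 2.7 and (10) give $\mathbb P(\ell(G')\in\mathcal N)=0$. Theorem 2.1 is proved. $\square$

### 2.4 Observation of the whole field

**Theorem 2.8** (Whole fields). *Assume (A), and let $X=F(\mathbf G)$ be of Gaussian type.*

*(i) If $d<4H$, then $X\ll G$ if and only if $|\nabla F|=1$ on $U$.*

*(ii) For all $d$ and $\nu$, if $|\nabla F|\ne1$ almost everywhere, the laws of $X$ and $G$ on $T$ are singular.*

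Part (ii) applies to Student fields. By (i), the chi field $|\mathbf G|$ is absolutely continuous with respect to $G$ when $d<H\min(4,k)$.

*Proof.* Section A.2 constructs a functional $\Lambda$, not depending on $F$ or $k$, such that $\Lambda(X)=|\nabla F(\mathbf G(t))|^2$ a.s., where $t$ is a fixed point. In particular $\Lambda(G)=1$. This proves (ii) and the necessity in (i).

Assume now $|\nabla F|=1$ and $d<4\alpha$. Let $K\subset U$ be compact, let $\Phi\in C_c^\infty(\mathbb R^k)$ equal $F$ near $K$, and take $\mathbf f=\mathbf G^\delta$. On $\Omega_\varepsilon\cap\{\mathbf G(T)\subset K\}$ and for small $\varepsilon$, the field $|n_\varepsilon|^2-1$ equals (9) on all of $T^{+\varepsilon}$. Lemma 2.5, and the crude bound on $\Omega_\varepsilon^c$, give
$$\mathbb E\big(\mathbf 1_{\{\mathbf G(T)\subset K\}}[Q_\varepsilon]_{\varepsilon,T}\big)\le C_K\,\varepsilon^{-1+(4\alpha-d)/2}.$$
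Let $\delta\to0$ in (5). For a null set $\mathcal N$ of $G$ we get $\mathbb P(X\in\mathcal N)\le C\,\mathbb P(\mathbf G(T)\not\subset K)$, with $C$ independent of $K$. Let $K$ exhaust $U$. $\square$

## 3 Testing Gaussianity

### 3.1 Testing against a rough chi-square field

For $d=2$, Theorem 2.1 requires $\nu>2/5$. This value cannot be lowered.

**Theorem 3.1** (Sharpness in the plane). *Let $d=2$, let $G$ be Matérn with $\nu<2/5$, and let $k\ge2$, $u>0$ and $u'\in\mathbb R$. The law of $\{t\in T:|\mathbf G(t)|^2\ge u\}$ is not absolutely continuous with respect to the law of $\{t\in T:G(t)\ge u'\}$.*

The proof is in Section A.3. It compares the pair correlation of the boundary with the derivative of the covariogram. The two agree for a Gaussian field, and their difference measures the curvature of the sphere $\{|x|^2=u\}$. At scale $\varepsilon$ the signal has size $\varepsilon^{3\nu}$, and the noise under the Gaussian law is $O(\varepsilon^{1+\nu/2})$.

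### 3.2 Testing against a Student field

We now let the window grow with the number of degrees of freedom.

**Theorem 3.2** (Critical volume). *Assume (A) and $d<4H$. Fix the levels, and let $T=[0,L]^d$ with $L\ge1$. The following hold for all large $k$, with constants independent of $k$ and $L$.*

*(i) For one level, $d_{TV}(\mathcal E(X_k),\mathcal E(G))\le C|T|^{1/2}k^{-1}$.*

*(ii) For finitely many levels and every $\eta>0$, this distance is at most $C_\eta|T|^{1/2}k^{-1+\eta}$.*

*(iii) If some level is not in $\{0,\pm\sqrt3\}$, the distance tends to $1$ when $k\to\infty$ and $|T|/k^2\to\infty$.*

The ratio of Euler characteristics used in [6] is shifted by $O(1/k)$ under the alternative, and has fluctuations $O(|T|^{-1/2})$ under the null. By (ii), under our assumptions no statistic of the same images can do with a volume $k^a$, $a<2$.

*Proof of (iii).* Let $\psi$ be the Gaussian tail function and $\phi$ the Gaussian density. Expanding $\mathbb E\,\psi(u|\mathbf G(0)|/\sqrt{k-2})$ gives
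$$\mathbb P(X_k(0)\ge u)=\psi(u)+\frac{u^3-3u}{4k}\,\phi(u)+o(1/k).$$
Under both laws, the Hermite expansion bounds the covariance of the indicators at $t$ and $t'$ by $|r(t-t')|$. By (2), $r$ is integrable. So the volume fraction of the excursion set has variance at most $C/|T|$, and Chebyshev's inequality separates the two laws. $\square$

Parts (i) and (ii) are proved in Section A.4.

## 4 Conclusions and discussion

Under (A) and for $d<5H$, resolution cannot replace the size of the window when Gaussianity is tested from finitely many excursion sets. Theorem 2.1 also has a positive use: every almost sure statement about Gaussian excursion sets in a bounded window passes to all fields of Gaussian type at regular levels.

The condition $d<5H$ is proved sharp only in the plane, and the case $\nu=2/5$ is left open. We have not shown that $d<4H$ is necessary in Theorem 2.8, nor decided whether the factor $k^\eta$ in Theorem 3.2 can be removed. Finally, (A) excludes analytic covariances such as $e^{-\kappa^2|t|^2}$, used in the simulations of [6]. Our method does not apply to them, since it needs all smooth functions to be admissible shifts.

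## A Technical proofs

### A.1 Proof of Lemma 1.3

Suppose the conclusion fails at level $u_i$. Then there are a closed rational box $B$, an open rational ball $O\subset U$ and an index $j$ such that $\partial_jF$ has no zero in $O$, and
$$\mathbf G(B\cap T)\subset O,\qquad\max_{B\cap T}F(\mathbf G)=u_i.$$
By strict monotonicity, $\mathbf G+\lambda e_j$ has these two properties for at most one $\lambda\in\mathbb R$. By Fubini's theorem the event is null for $\mathbf G+\lambda e_j$, for almost every $\lambda$. By Lemma 2.3 it is null for $\mathbf G$. There are only countably many triples $(B,O,j)$. $\square$

### A.2 Construction of the functional $\Lambda$

By localization we may assume $F\in C_c^\infty(\mathbb R^k)$. Fix $t$ in the interior of $T$. Choose $\eta>0$ with $(1-\eta)(\nu+\alpha)>\nu$, and an integer $j>\nu/\eta$. Let $\Delta_h$ be the finite difference of order $j$ and step $he_1$ at $t$. By (A), $\sigma_h=\|\Delta_hG\|_2\ge ch^\nu$.

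Put $\varepsilon=h^{1-\eta}$. For $|t'-t|\le jh$, Taylor's formula gives, in $L^2$,
$$X(t')=F(\mathbf G^\varepsilon(t'))+\nabla F(\mathbf G(t))\cdot\mathbf Z_\varepsilon(t')+O(\varepsilon^{\nu+\alpha}).$$
By (3), $\Delta_hF(\mathbf G^\varepsilon)$ and $\Delta_h\mathbf G^\varepsilon$ are $O(h^{j\eta})$ in $L^2$. Hence, for some $c>0$,
$$\sigma_h^{-1}\Delta_hX=\nabla F(\mathbf G(t))\cdot\boldsymbol\xi_h+O(h^c),\qquad\boldsymbol\xi_h=\sigma_h^{-1}\Delta_h\mathbf G.$$

The unit vectors $\sigma_h^{-1}(e^{ih\xi_1}-1)^j$ of $L^2(S\,d\xi)$ tend to $0$ locally uniformly, hence weakly. So we can choose $h_i\le2^{-i}$ such that the correlation between $\Delta_{h_i}G$ and $\Delta_{h_{i'}}G$ is at most $2^{-i}$ in modulus for $i'<i$. By Chebyshev's inequality and the Borel-Cantelli lemma, $n^{-2}\sum_{i\le n^2}\boldsymbol\xi_{h_i}\boldsymbol\xi_{h_i}^\top\to I_k$ a.s. We take
$$\Lambda(y)=\limsup_n\,n^{-2}\sum_{i\le n^2}\big(\sigma_{h_i}^{-1}\Delta_{h_i}y\big)^2.\qquad\square$$

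### A.3 Proof of Theorem 3.1

**A finite range decomposition.** Let $\kappa\ge0$ be smooth, radial, positive definite and supported in the unit disc, with $\kappa(0)=2\nu$. In this section we redefine
$$r_\rho(t)=\int_0^\rho\lambda^{2\nu-1}\kappa(t/\lambda)\,d\lambda,\qquad0<\rho\le1,$$
and $\mathbf Z_\rho$, $\mathbf G^\rho$ accordingly. Thus $\mathbf Z_\rho$ has range $\rho$, and its components have variance $\rho^{2\nu}$. The spectral density of $r_1$ is $c|\xi|^{-2s}+O(|\xi|^{-N})$ at infinity.

We use the following criterion ([13]; see also [5, Section 3]). Two centered isotropic Gaussian fields are equivalent on bounded sets if their spectral densities satisfy $S_0\asymp|\xi|^{-2s}$ at infinity and $\int_{|\xi|>1}(S_1/S_0-1)^2d\xi<\infty$. After rescaling the levels, we may therefore assume that $G$ has covariance $r_1$. Constants are admissible shifts, so we may also replace $\mathbf G$ by $\mathbf G+\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Put $\mathcal F_\rho=\sigma(\boldsymbol\xi,\mathbf G^{\rho'}:\rho'\ge\rho)$.

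We treat both models at once. The observed set is $\{\mathbf G+\boldsymbol\xi\in D\}$, where $D$ is either a half-line (with $k=1$) or the exterior of a ball. Let $\Sigma=\partial D$, with unit normal $\mathbf n$ and surface measure $\delta_\Sigma$.

Let $g_\rho(h)=r_\rho(0)-r_\rho(he_1)$. For some $c_0>0$ and $h\le\rho$,
$$\frac{g_\rho(h)}{c_0h^{2\nu}}=1+O\big((h/\rho)^{2-2\nu}\big),\qquad\frac{g_\rho'(h)}{2\nu c_0h^{2\nu-1}}=1+O\big((h/\rho)^{2-2\nu}\big).\tag{11}$$
Fix $C_0\ge4$ such that both ratios lie in $[1/2,2]$ when $h\le2\rho/C_0$.

**The statistic.** Write $t_h^\pm=t\pm he_1/2$. Let $J_h(t)$ be the indicator that exactly one of the points $t_h^\pm$ lies in the observed set. Put $L_\eta=\frac12\sqrt{\pi/g_1(\eta)}\,J_\eta$ and
$$Y(t)=2\int_\varepsilon^{2\varepsilon}L_\eta(t_h^+)L_\eta(t_h^-)\,g_1'(h)\,dh-J_{2\varepsilon}(t)+J_\varepsilon(t),\qquad\Theta=\int_{T'}Y(t)\,dt,$$
where $T'$ is a rectangle in the interior of $T$. We let $\eta\to0$ first, and then $\varepsilon\to0$.

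**Two Gaussian integrals.** Let $\phi_v$ be the density of $\mathcal N(0,vI_k)$. For $0<g\le v\le2$ put
$$f(y,y')=\phi_{v-g/2}\Big(\frac{y+y'}2-x\Big)\phi_{2g}(y-y'-w),$$
$$\mathsf N=\iint|\mathbf 1_D(y)-\mathbf 1_D(y')|\,f\,dy\,dy',\qquad\mathsf P=\iint_{\Sigma^2}f.$$
Here $f$ is the density of two Gaussian vectors with means $x\pm w/2$, variance $v$ and covariance $v-g$. Both integrals are even in $w$. We claim that
$$\|\nabla_x^a\nabla_w^b\mathsf N\|_{L^j(dx)}+g\,\|\nabla_x^a\nabla_w^b\mathsf P\|_{L^j(dx)}\le C\,v^{-\frac12(1-\frac1j)-\frac a2}\,g^{\frac{1-b}2}\Big(1+\frac{|w|}{\sqrt g}\Big).\tag{12}$$

Since $|\nabla^a\phi_v|\le Cv^{-a/2}\phi_{2v}$, derivatives reduce to the case $a=b=0$ with $v$ and $g$ doubled. Interpolation between $L^1$ and $L^\infty$ gives $\|\delta_\Sigma*\phi_v\|_{L^j}\le Cv^{-\frac12(1-\frac1j)}$. For $\mathsf N$, use the inequality between measures
$$|\mathbf 1_D(\cdot+z/2)-\mathbf 1_D(\cdot-z/2)|\le|z|\int_{-1/2}^{1/2}\delta_\Sigma(\cdot+\lambda z)\,d\lambda,$$
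and integrate against $\phi_{2g}(z-w)\,dz$. For $\mathsf P$, the conditional variance of $y'$ given $y$ is at least $g$, so $\mathsf P\le Cg^{-1/2}(\delta_\Sigma*\phi_v)(x+w/2)$. This proves (12).

At $w=0$, Price's formula [12] for the derivative with respect to the covariance gives $\partial_g\mathsf N=2\iint_{\Sigma^2}\mathbf n(y)\cdot\mathbf n(y')\,f$. Hence
$$\mathsf R:=2\mathsf P-\partial_g\mathsf N=\iint_{\Sigma^2}|\mathbf n(y)-\mathbf n(y')|^2f.\tag{13}$$
For the half-line, $\mathsf R=0$. For the sphere, $|\mathbf n(y)-\mathbf n(y')|$ is proportional to $|y-y'|$. Then $\|\mathsf R\|_{L^2(dx)}\le Cv^{-1/4}g^{1/2}$ as above. Since $k\ge2$, we also have $\mathsf R\ge cg^{1/2}$ when $x=0$ and $v=2$.

**Conditioning.** Given $\mathcal F_\rho$, the values of $\mathbf G+\boldsymbol\xi$ at $t_h^\pm$ have density $f$, with $v=\rho^{2\nu}$, $g=g_\rho(h)$ and
$$x_h=\boldsymbol\xi+\tfrac12\big(\mathbf G^\rho(t_h^+)+\mathbf G^\rho(t_h^-)\big),\qquad w_h=\mathbf G^\rho(t_h^+)-\mathbf G^\rho(t_h^-).$$
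For every $q$,
$$\|w_h\|_q\le Ch^\nu(h/\rho)^{1-\nu},\qquad\|x_h-x_0\|_q\le C\rho^\nu(h/\rho)^2.\tag{14}$$
The vector $\boldsymbol\xi$ has a bounded density and is independent of $\mathbf G^\rho$. So bounds in $L^j(dx)$ give bounds in $L^j(\mathbb P)$. In particular, $\|\mathbb E(L_\eta(t)\mid\mathcal F_\rho)\|_j\le C\rho^{-\nu(1-1/j)}$ for $\eta\le\rho/C_0$.

It follows that, for points at mutual distances at least $\varrho$, with $\varrho\le1$, and uniformly in small $\eta$,
$$\mathbb E\prod_{i\le j}L_\eta(t_i)\le C\varrho^{-(j-1)\nu}.\tag{15}$$
If $\varrho\ge2C_0\eta$, use conditional independence given $\mathcal F_{\varrho/2}$ and Hölder's inequality. Otherwise use $L_\eta\le C\eta^{-\nu}$ and $\mathbb EL_\eta\le C$.

As $g\to0$ and $w/\sqrt g\to0$, we have $\frac12\sqrt{\pi/g}\,\mathsf N\to(\delta_\Sigma*\phi_v)(x)$, locally uniformly in $x$. Indeed, $|\mathbf 1_D(\cdot+z/2)-\mathbf 1_D(\cdot-z/2)|$ equals $|z\cdot\mathbf n|\,\delta_\Sigma$ to first order in $z$. Thus $\mathbb E(L_\eta(t)\mid\mathcal F_{\varepsilon/2})$ converges in every $L^j$ to the integral over $\Sigma$ of the conditional density at $t$. For small $\eta$, the variables $L_\eta(t_h^\pm)$ are independent given $\mathcal F_{\varepsilon/2}$. Conditioning further, $\mathbb E(Y(t)\mid\mathcal F_\rho)$ converges in $L^2$, uniformly in $t$ and $\rho\ge C_0\varepsilon$, to
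$$\Psi_\rho(t)=2\int_\varepsilon^{2\varepsilon}\mathsf P_h\,g_1'(h)\,dh-\mathsf N_{2\varepsilon}+\mathsf N_\varepsilon .$$
The index $h$ means evaluation at $(g_\rho(h),x_h,w_h)$.

In this formula, replace $w_h$ by $0$, $x_h$ by $x_0$ and $g_1'$ by $g_\rho'$. By evenness, the first change is of second order in $w_h$. By (11), (12) and (14), the total error in $L^2$ is at most $C\varepsilon^\nu\rho^{-\nu/2}(\varepsilon/\rho)^{2-2\nu}$. By (13), what remains is the integral of $\mathsf R$ over $g\in[g_\rho(\varepsilon),g_\rho(2\varepsilon)]$. Therefore
$$\|\Psi_\rho(t)\|_2\le C\rho^{-\nu/2}\big(\varepsilon^\nu(\varepsilon/\rho)^{2-2\nu}+\iota\,\varepsilon^{3\nu}\big),\tag{16}$$
where $\iota=0$ for the half-line and $\iota=1$ for the sphere.

**Moments of $\Theta$.** If $|t-t'|\ge2C_0\varepsilon$, then $Y(t)$ and $Y(t')$ are independent given $\mathcal F_\rho$, with $\rho=1\wedge(|t-t'|/2)$. By (16), these pairs contribute at most $C(\varepsilon^{2+\nu}+\iota\,\varepsilon^{6\nu})$ to $\limsup_{\eta\to0}\mathbb E\Theta^2$.

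For the other pairs, expand $Y(t)Y(t')$. Terms containing a factor $J_\varepsilon$ or $J_{2\varepsilon}$ have expectation $O(\varepsilon^\nu)$, by (15) with $j\le2$. They are integrated over a set of measure $O(\varepsilon^2)$. By (15) with $j=4$, and since $3\nu<2$, the remaining term contributes $O(\varepsilon^{4\nu}\varepsilon^{2-3\nu})$. Altogether,
$$\limsup_{\eta\to0}\mathbb E\Theta^2\le C(\varepsilon^{2+\nu}+\iota\,\varepsilon^{6\nu}).$$
For the sphere, (13) with $x=0$ and $v=2$ gives $\lim_{\eta\to0}\mathbb E\Theta\ge c\,\varepsilon^{3\nu}$.

Choose $\eta=\eta(\varepsilon)$ small enough for both models. Since $\nu<2/5$, we have $2+\nu>6\nu$. Under the Gaussian law, $\varepsilon^{-3\nu}\Theta\to0$ in probability. Under the chi-square law, this variable has mean bounded below by a positive constant and bounded second moment, so it does not tend to $0$ in probability. This rules out absolute continuity. $\square$

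### A.4 Proof of Theorem 3.2 (i) and (ii)

We write points of $\mathbb R^{1+k}$ as $(x_0,\mathbf x)$ and fix $\alpha<H$ with $d<4\alpha$. Constants do not depend on $k$ or $L$.

**Estimates for the norm.** Let $\varrho(\mathbf x)=|\mathbf x|-\mathbb E|\mathbf G(0)|$ and $e(\mathbf x)=\mathbf x/|\mathbf x|$. With the smoothing of Section 2.2, put $R_\varepsilon=\varrho_\varepsilon(\mathbf G^\varepsilon)$ and $\mathbf m_\varepsilon=\nabla\varrho_\varepsilon(\mathbf G^\varepsilon)$. If $z,z'$ are independent copies of $\mathbf Z_\varepsilon(0)$, then
$$\mathbf m_\varepsilon=\mathbb E_z\,e(\mathbf G^\varepsilon+z),\qquad1-|\mathbf m_\varepsilon|^2=\tfrac12\mathbb E_{z,z'}|e(\mathbf G^\varepsilon+z)-e(\mathbf G^\varepsilon+z')|^2.$$
In multilinear operator norm,
$$\|\nabla^je(\mathbf x)\|\le C_j|\mathbf x|^{-j},\qquad\|\nabla^je(\mathbf x)-\nabla^je(\mathbf x')\|\le C_j|\mathbf x-\mathbf x'|\big(|\mathbf x|^{-j-1}+|\mathbf x'|^{-j-1}\big).$$
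The vector $\mathbf G^\varepsilon(t)+z$ is standard Gaussian. For fixed $q$ and large $k$, the inverse of its length is $O(k^{-1/2})$ in $L^q$. By (3), $|z-z'|$ and $|(\varepsilon\partial)^\beta\mathbf G^\varepsilon|$, for $|\beta|\ge1$, are $O(\sqrt k\,\varepsilon^\alpha)$ in $L^q$. The powers of $k$ cancel in the chain rule, and we obtain
$$\|(\varepsilon\partial)^\beta\mathbf m_\varepsilon\|_q\le C\varepsilon^\alpha\quad(1\le|\beta|\le p),\qquad\|(\varepsilon\partial)^\beta(1-|\mathbf m_\varepsilon|^2)\|_q\le C\varepsilon^{2\alpha}\quad(|\beta|\le p).\tag{17}$$
Also $|\mathbf m_\varepsilon|\le1$, and $\|(\varepsilon\partial)^\beta R_\varepsilon\|_q\le C\sqrt k$ for $|\beta|\le p$.

**One level.** Let $\omega=\arctan(u/\sqrt{k-2})$ and
$$\Phi^u(x_0,\mathbf x)=u+x_0\cos\omega-|\mathbf x|\sin\omega.$$
Then $\{X_k\ge u\}=\{\Phi^u(G_0,\mathbf G)\ge u\}$. Apply (5) with $\delta=1$ and $\mathbf f=0$. Here
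$$n^u_\varepsilon=(\cos\omega,-\mathbf m_\varepsilon\sin\omega),\qquad|n_\varepsilon^u|^2-1=-(1-|\mathbf m_\varepsilon|^2)\sin^2\omega.$$
By (17), Lemma 2.5 applies with $q=2$ and $\theta=C\varepsilon^{2\alpha}/k$. Hence $d_{TV}(M_0,M_1+Z_1')\le C|T|^{1/2}/k$. Finally $M_1=u-\mathbb E|\mathbf G(0)|\sin\omega$ is a constant of size $O(1/k)$. By Lemma 2.3, removing it costs at most $C|T|^{1/2}/k$. This proves (i).

**Several levels.** We may assume $|T|\le k^2$. Take cutoffs $\chi_i$ with disjoint compact supports, equal to $1$ for $|x_0-u_i|\le4c$. Put
$$\Phi=x_0+\sum_i\chi_i(x_0)(\Phi^{u_i}-x_0)=x_0+k^{-1}a_1(x_0)+k^{-1/2}a_2(x_0)\varrho(\mathbf x).$$
The functions $a_1,a_2$ and their derivatives are bounded uniformly in $k$. For large $k$, the level sets of $\Phi$ are Lebesgue null.

Cover $T$ by $O(k^{2+d/\alpha})$ cubes of side $k^{-1/\alpha}$. On each of them, $\sup|\varrho(\mathbf G)|$ is bounded in every $L^q$, by Gaussian concentration and the Hölder continuity of $G$. The process $\sup_T|R_\varepsilon|$ is a submartingale as $\varepsilon$ decreases. Doob's inequality with $q$ large shows that
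$$\Omega=\Big\{\sup_{0\le\varepsilon\le1}\sup_T|R_\varepsilon|\le k^{1/4}\Big\}$$
has probability at least $1-C/k$.

On $\Omega$, the fields $\Phi(G_0,\mathbf G)$ and $X_k$ have the same labels. Indeed $\Phi=\Phi^{u_i}$ when $|x_0-u_i|\le4c$. Otherwise both $\Phi-u_i$ and $\Phi^{u_i}-u_i$ have the sign of $x_0-u_i$.

*Fine scales.* Apply (6) with $\delta=k^{-\eta/(2s)}$ and $\mathbf f=(G_0^\delta,\mathbf G^\delta)$. For $\varepsilon\le\delta$, both $k$ and $|T|$ are bounded by a fixed power of $1/\varepsilon$. The field $n_\varepsilon$ and its scaled derivatives are bounded in $L^q$, so $\|[Q_\varepsilon]_{\varepsilon,T}\|_2\le C|T|^{1/2}\varepsilon^{-1-d/2}$. By (4), at a cost $O(\varepsilon^N)$ we may drop the term with $\tau_\varepsilon$ and assume $\sup_{T^+}\varepsilon|\nabla G_0^\varepsilon|\le\varepsilon^\alpha$.

On $\Omega$ we have $M_\varepsilon-G_0^\varepsilon=O(k^{-1/4})$ on $T$. So $G_0^\varepsilon$ is within $c$ of a level on $B_\varepsilon^{+\varepsilon}$. Take a cutoff $\chi$ equal to $1$ within $c$ of the levels and supported within $2c$ of them. On $B_\varepsilon^{+\varepsilon}$, the kernel $Q_\varepsilon$ is given by (7) with
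$$n=\chi(G_0^\varepsilon)\big(n_\varepsilon-(1,0)\big),\qquad b=\chi(G_0^\varepsilon)\big(|n_\varepsilon|^2-1\big).$$

The functions $a_1,a_2$ are affine for $|x_0-u_i|\le4c$. So for $|x_0-u_i|\le2c$, smoothing changes them and their derivatives by $O(\varepsilon^N)$. On the corresponding region, $n_\varepsilon-n_\varepsilon^{u_i}$ and its scaled derivatives are $O(\varepsilon^N)$ in $L^q$. Since $|n_\varepsilon^{u_i}-(1,0)|\le Ck^{-1/2}$, (17) shows that Lemma 2.5 applies to $(n,b)$ with $\theta=C\varepsilon^{2\alpha}/k$. Consequently
$$d_{TV}\big(\ell(X_k),\ell(M_\delta+Z_\delta')\big)\le C\big(|T|^{1/2}/k+\delta^N+\mathbb P(\Omega^c)\big)\le C|T|^{1/2}/k.$$

*Coarse scales.* We have $M_\delta=G_0^\delta+k^{-1}A_1+k^{-1/2}A_2R_\delta$, where $A_j=(a_j)_\delta(G_0^\delta)$. Condition on $G_0^\delta$. As $\varepsilon$ decreases from $1$ to $\delta$, the process $k^{-1/2}A_2R_\varepsilon$ is a martingale started at $0$. Its bracket grows at rate
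$$\tilde Q_\varepsilon(t,t')=k^{-1}\dot r_\varepsilon(t-t')A_2(t)A_2(t')\,\mathbf m_\varepsilon(t)\cdot\mathbf m_\varepsilon(t').$$
Apply Itô's formula as in Proposition 2.4, but to the fixed function $V_\delta$. By (2), (3) and (17), deleting $k^{-1/2}A_2R_\delta$ from $M_\delta+Z'_\delta$ costs at most
$$C\int_\delta^1\mathbb E[\tilde Q_\varepsilon]_{\delta,T}\,d\varepsilon\le C\delta^{-2s}|T|^{1/2}/k$$
in total variation. By Lemma 2.3, deleting $k^{-1}A_1$ costs at most $C\delta^{-s}|T|^{1/2}/k$. What remains is $G_0^\delta+Z'_\delta$, which has the law of $G$. Since $\delta^{-2s}=k^\eta$, this proves (ii). $\square$

## References

[1] R. J. Adler and J. E. Taylor. *Random fields and geometry*. Springer, New York, 2007.

[2] E. Anderes. On the consistent separation of scale and variance for Gaussian random fields. *The Annals of Statistics*, 38(2):870–893, 2010.

[3] N. Barashkov and M. Gubinelli. A variational method for $\Phi^4_3$. *Duke Mathematical Journal*, 169(17):3339–3415, 2020.

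[4] M. Bevilacqua and H. Araya. Kriging beyond Gaussianity: fixed-domain asymptotic optimality. Preprint arXiv:2610.24115, 2026.

[5] M. Bevilacqua, T. Faouzi, R. Furrer, and E. Porcu. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *The Annals of Statistics*, 47(2):828–856, 2019.

[6] H. Biermé, E. Di Bernardino, C. Duval, and A. Estrade. Lipschitz-Killing curvatures of excursion sets for two dimensional random fields. Preprint hal-01763060v1, 2018.

[7] E. Di Bernardino, A. Estrade, and J. R. León. A test of Gaussianity based on the Euler characteristic of excursion sets. *Electronic Journal of Statistics*, 11(1):843–890, 2017.

[8] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *The Annals of Probability*, 48(5):2494–2524, 2020.

[9] M. Korte-Stapff, T. Karvonen, and E. Moulines. Smoothness estimation for Whittle-Matérn processes on closed Riemannian manifolds. Preprint arXiv:2401.00510, 2024.

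[10] N. Leonenko and A. Olenko. Sojourn measures of Student and Fisher-Snedecor random fields. *Bernoulli*, 20(3):1454–1483, 2014.

[11] N. S. Pillai. Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. Preprint arXiv:2603.23959, 2026.

[12] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4(2):69–72, 1958.

[13] M. L. Stein. Equivalence of Gaussian measures for some nonstationary random fields. *Journal of Statistical Planning and Inference*, 123(1):1–11, 2004.

[14] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99(465):250–261, 2004.
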